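# Optimal Error Bounds in Late Fusion Multi-view Clustering: How Fine Must the Base Partitions Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Late fusion multi-view clustering (LFMVC) reduces each view to a base partition and computes a consensus from these summaries. Its generalization bounds take the base partitions as given, so they do not measure what was lost in forming them. We determine this loss for multiple kernel $k$-means. Let $N$ be the least number of clusters per base partition that guarantees a consensus within a factor $1+\varepsilon$ of the optimum on the full kernels. For all $k\ge3$ and $0<\varepsilon\le1/2$ we prove
$$\log N=\Theta\Big(\varepsilon^{-2}\log\big(1+\varepsilon\sqrt{k\log k}\big)\Big).$$
The upper bound holds for any number of samples and views and needs no eigenvalue assumption. It is attained by multiple linear $k$-means on the centroids of the base partitions. The lower bound holds, in bits per sample, for every deterministic encoder and fusion rule, even with two views of which one is a scalar feature known exactly.

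## 1 Introduction

Multi-view clustering combines several descriptions of the same samples. Kernel fusion methods optimize over all kernel matrices together. Late fusion methods first summarize each view separately and then work only with the summaries (Wang et al. 2019; Liu et al. 2021). The summaries are small and can be reused when views are added or reweighted.

Du et al. (2025) treat LFMVC as multiple kernel $k$-means (MKKM) on linear kernels built from the base partitions. They study its generalization error through the principal eigenvalue proportion (PEP). They also identify imperfect base partitions as a main weakness of LFMVC and propose a graph filter to repair them.

This leaves a prior question open. A base partition is formed before the other views are seen, so it may omit something that the consensus needs, and no later processing can restore it. How much must each view retain for late fusion to be almost as good as kernel fusion?

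We answer this question up to absolute constants, in terms of
$$B=B(k,\varepsilon)=\frac{\log\big(1+\varepsilon\sqrt{k\log k}\big)}{\varepsilon^{2}}.\tag{1}$$
Our contributions are the following.

- Every deterministic late fusion method with approximation ratio $1+\varepsilon$ needs $\Omega(B)$ bits per sample. The method is only asked to output one good clustering, and its messages and running time are unrestricted in form.
- Every kernel has a partition into $e^{O(B)}$ clusters whose centroids and scatter determine the cost of every $k$-clustering within $1\pm\varepsilon$. For small $\varepsilon$ this lowers the known exponent from $\varepsilon^{-2}\log k$ to $\varepsilon^{-1}\sqrt{k\log k}$.
- Base partitions made of $O(k)$ leading eigenvectors lose a constant factor in the worst case, whichever filter or fusion rule is applied to them.

## 2 Related Work

Two lines of work give approximation guarantees for separately computed summaries.

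### 2.1 Fusion of Hard Partitions

Ding et al. (2016) study $k$-means with the features divided among several parties. Each party reports a $k$-clustering and its centers. With accurate solvers their consensus satisfies
$$\mathrm{cost}\le(9+\varepsilon)\,\mathrm{OPT}.$$
Feldman, Schmidt and Sohler (2013) obtain coresets by refining a partition until further splitting gains little. Their argument yields the guarantee of our Theorem 4 with $k^{O(1/\varepsilon^2)}$ clusters. We show that this exponent is optimal for $\varepsilon\ge k^{-0.49}$, and we find the optimal exponent for all smaller $\varepsilon$. We know of no earlier per-sample lower bound for this problem that grows with $1/\varepsilon$.

### 2.2 Fusion of Embeddings

A view can also report an embedding that preserves all clustering costs, up to an additive constant. Principal components (Cohen et al. 2015) and random projections (Makarychev, Makarychev and Razenshteyn 2019) achieve this with
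$$\lceil k/\varepsilon\rceil\qquad\text{and}\qquad O\big(\varepsilon^{-2}\log(k/\varepsilon)\big)$$
real coordinates per sample, respectively. Our number of *bits* per sample is at most a constant times either quantity. At $\varepsilon=1/k$ it is about $k^{3/2}$, while both are at least of order $k^2$.

For pairwise distances, the optimal dimension is known (Larsen and Nelson 2017; Jain 2026), and so is the optimal sketch size for additive error (Alon and Klartag 2017). Those lower bounds transfer to clustering through instances with about $k$ distinct points. Such instances cost only $O(\log k)$ bits per sample when $n$ is large, so they do not give our bound.

Our proofs borrow several ideas. Gaussian slab estimates were used for compression by Alon and Klartag (2017). The sampling step in Lemma 2 follows the small-ball method of Mendelson (2015). Rejection sampling as a coding device appears in Harsha et al. (2010).

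## 3 Notations and Preliminaries

Throughout, $k\ge3$ and $0<\varepsilon\le1/2$. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences. Concavity of the logarithm gives $B\ge(\log k)/(2\varepsilon)$, so $\log(k/\varepsilon)\le CB$.

A view is a kernel matrix $\mathbf K=\mathbf X\mathbf X^T$ on $n\ge k$ samples. For a partition $Y$ of the samples, $\mathbf P_Y$ is the orthogonal projector that averages over its clusters. The cost of $Y$ is
$$\alpha_{\mathbf K}(Y)=\mathrm{tr}(\mathbf K)-\mathrm{tr}(\mathbf P_Y\mathbf K)=\|(\mathbf I-\mathbf P_Y)\mathbf X\|_F^2 .$$
Let $\mathrm{Ind}$ be the set of partitions into $k$ nonempty clusters. We call $Y\in\mathrm{Ind}$ *$(1+\varepsilon)$-optimal* for $\mathbf K$ if its cost is at most $1+\varepsilon$ times the minimum over $\mathrm{Ind}$. The PEP of order $r$ is the sum of the $r$ largest eigenvalues divided by the trace.

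We use two standard facts.

**Fact 1** (Khatri 1967; Šidák 1967). Let $\mathcal N$ be a centered Gaussian measure on $\mathbb R^d$, let $\mathcal S$ be a closed symmetric convex set, and let $\mathcal S'=\{y:|\langle y,v\rangle|\le a\}$ be a slab. Then $\mathcal N(\mathcal S\cap\mathcal S')\ge\mathcal N(\mathcal S)\mathcal N(\mathcal S')$.

Hence the measure of a countable intersection of slabs is at least the product of their measures. Also, conditioning on $\mathcal S$ does not increase any tail probability of $|\langle y,v\rangle|$.

**Fact 2** (Rademacher bound with contraction; Mohri, Rostamizadeh and Talwalkar 2018, Chapters 3 and 5). Let $\|u_i\|\le1$, and let $\varphi_i:\mathbb R\to[0,1]$ be $1$-Lipschitz. Let $I,I_1,\dots,I_M$ be i.i.d. indices. With probability at least $1-\delta$, every $y$ with $\|y\|\le\rho$ satisfies
$$\mathbb E\,\varphi_I(\langle y,u_I\rangle)\le\frac1M\sum_{l=1}^M\varphi_{I_l}(\langle y,u_{I_l}\rangle)+\frac{2\rho}{\sqrt M}+\sqrt{\frac{\log(1/\delta)}{2M}} .$$

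## 4 Late Fusion for Multiple Kernel K-Means

Given $m$ views and weights $\boldsymbol\gamma$, MKKM minimizes
$$\sum_{p=1}^m\gamma_p^2\,\alpha_{\mathbf K_p}(Y)\tag{2}$$
over $Y\in\mathrm{Ind}$. The weights may be fixed or optimized as well.

For a base partition $Q$, put $\mathbf K^Q=\mathbf P_Q\mathbf K\mathbf P_Q$. This is the linear kernel obtained by replacing each sample with its centroid. If $Q$ has $N$ clusters, then $\mathbf K^Q$ is determined by $Q$ and an $N\times N$ Gram matrix.

**Definition 1.** In a *late fusion scheme with $N$ clusters*, each view chooses a partition $Q_p$ with at most $N$ clusters, as a function of $\mathbf K_p$ alone. It reports $Q_p$, $\mathbf K_p^{Q_p}$ and the scatter $\alpha_{\mathbf K_p}(Q_p)$. A fusion rule maps the reports to some $Y\in\mathrm{Ind}$.

Let $N(k,\varepsilon)$ be the least $N$ for which some scheme returns a $(1+\varepsilon)$-optimal partition for $\sum_p\mathbf K_p$, for all $n$, all $m$ and all kernels.

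**Theorem 1.** *For all $k\ge3$ and $0<\varepsilon\le1/2$,*
$$cB(k,\varepsilon)\le\log N(k,\varepsilon)\le CB(k,\varepsilon).$$

Section 5 proves the lower bound and Section 6 the upper bound. The table shows three representative cases.

| Accuracy | Order of $\log N(k,\varepsilon)$ |
|---|---|
| $\varepsilon\ge k^{-0.49}$ | $\varepsilon^{-2}\log k$ |
| $\varepsilon=k^{-1/2}$ | $k\log\log k$ |
| $\varepsilon\le(k\log k)^{-1/2}$ | $\varepsilon^{-1}\sqrt{k\log k}$ |

## 5 Information Loss Analysis of Late Fusion

Call data matrices $\mathbf X,\mathbf X'$ *incompatible* if there is a scalar view $v\in\mathbb R^n$ such that no partition is $(1+\varepsilon)$-optimal for both $\mathbf X\mathbf X^T+vv^T$ and $\mathbf X'\mathbf X'^T+vv^T$. A correct method must give different reports to incompatible inputs, even if the fusion rule knows $v$.

In this section $q$ is the power of two with $k/6<q\le k/3$.

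**Lemma 1.** *Let $\mathbf X,\mathbf X'$ have $n=4qG+k-3q$ rows, all in the unit ball. Let $S_j^+,S_j^-$, for $j\le2q$, be disjoint sets of $G$ samples each. Let $\mu_j$ be half the difference between the means of $S_j^+$ and $S_j^-$ in $\mathbf X$, and define $\mu_j'$ likewise from $\mathbf X'$. Put $d_j=\|\mu_j\|^2-\|\mu_j'\|^2$. If*
$$\Big|\sum_{j\le q}d_j-\sum_{j>q}d_j\Big|>88q\varepsilon,$$
*then $\mathbf X$ and $\mathbf X'$ are incompatible.*

*Proof.* Let $D$ be the expression inside the absolute value. Exchanging the inputs if necessary, assume $D>0$. Set
$$\lambda_j^2=10-\tfrac12\big(\|\mu_j\|^2+\|\mu_j'\|^2\big)\in[9,10].$$
For a large number $\Gamma$, let $v_i=j\Gamma\pm\lambda_j$ on $S_j^\pm$. Give the other $k-3q$ samples the values $-\Gamma,-2\Gamma,\dots$.

Consider the partition into the $2q$ groups $S_j^+\cup S_j^-$ and the remaining singletons. Its costs $s,s'$ in the two instances are at most $44qG$. Splitting group $j$ into its two halves saves $G(20+d_j)$ in the first instance and $G(20-d_j)$ in the second. Split the first $q$ groups in the first instance and the last $q$ in the second. This gives
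$$\mathrm{OPT}+\mathrm{OPT}'\le s+s'-40qG-GD.\tag{3}$$

Suppose that $Y$ is $(1+\varepsilon)$-optimal for both instances. For large $\Gamma$ it must refine the partition above. So it cuts group $j$ into $t_j$ clusters, with $\sum_j(t_j-1)=q$. The average of its two costs is its cost on the points $(x_i/\sqrt2,\,x_i'/\sqrt2,\,v_i)$. We claim that, on these points, cutting a group into $t$ clusters saves at most $20G(t-1)$.

For $t\ge3$ this holds because the whole group costs at most $22G$. For $t=2$, note that each half lies in a unit ball and that the halves are at least $6$ apart. An optimal split costs at most $2G$, so each half has a point within $\sqrt2$ of a centroid. These two centroids are distinct. Every point is within $2+\sqrt2$ of the centroid near its half and at least $6-\sqrt2$ from the other. The optimal split is therefore the split into halves, which saves $20G$.

The two costs of $Y$ thus sum to at least $s+s'-40qG$. By (3),
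$$GD\le\varepsilon(\mathrm{OPT}+\mathrm{OPT}')\le88qG\varepsilon,$$
which is a contradiction. ∎

### 5.1 Lower Bounds with Leading Eigenvectors

**Theorem 2.** *Let $r\ge k$ and $\varepsilon\le k/(528r)$. There are two incompatible inputs whose kernels have the same spectrum and the same $r$ leading eigenvectors.*

*Proof.* Choose distinct numbers $\rho_1^2,\dots,\rho_r^2\in[1/2,3/4]$. Let each set $S_j^\pm$ consist of the $G=2r$ vectors $\pm\rho_ae_a$, and let the other samples be zero. Form $\mathbf X$ by adding $\pm\sqrt{q/(2r)}\,e_{r+j}$ to the samples of $S_j^\pm$ for $j\le q$. Form $\mathbf X'$ by doing this for $j>q$ instead.

Both matrices have orthogonal columns and rows in the unit ball. Their first $r$ columns agree and have distinct squared norms, all at least $4q$. Each has $q$ further nonzero columns, of squared norm $2q$. Finally, $D=q^2/r>88q\varepsilon$, so Lemma 1 applies. ∎

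**Remark 1.** The two kernels have the same PEP at every order. Du et al. (2025) use at most $4k$ columns per base partition. When these are leading eigenvectors, no graph filter computed from them can bring the worst-case ratio below a fixed constant greater than one. The order $k/r$ is the one known for truncated SVD (Cohen et al. 2015). Theorem 2 shows that it persists under arbitrary fusion rules.

### 5.2 Lower Bounds with Arbitrary Messages

**Theorem 3.** *There is a finite set $\mathcal A$ of vectors, depending on $k$ and $\varepsilon$, for which the following holds for infinitely many $n$. Every map on $\mathcal A^n$ with at most $e^{cBn}$ values takes the same value on two incompatible inputs.*

*Proof.* The input will contain fixed *anchors* and variable *carriers*. A second view can group the anchors so that their means point along coordinates in which two sets of carriers differ.

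**Step 1: the inputs.** Let $M\ge16$ and $u$ be powers of two, and let $b\ge1$ be an integer with $M^b\le16q$. Put $T=128qu/M$. Use $b$ layers of $128qu$ coordinates each. Divide every layer in two ways: into $128q$ *bundles* of $u$ coordinates, and into $T$ *slots* of $M$ coordinates.

Let $g$ be a large multiple of $2^{u+1}bM$, and put $n_0=128qg$. The samples are as follows.

- Each bundle has $2g/b$ anchors, divided equally among the $2^u$ vectors with entries $\pm u^{-1/2}$ on that bundle and zeros elsewhere.
- The carriers are $\pm x_1,\dots,\pm x_{n_0}$. In each slot, $x_i$ has exactly one nonzero entry, equal to $\delta=(bT)^{-1/2}$. We require *balance*: every coordinate is nonzero in exactly $n_0/M$ of the $x_i$.
- There are $k-3q$ zero vectors.

Thus $n=4qG+k-3q$ with $G=128g$, and $n\le5n_0$.

There are $n'=n_0bT$ pairs $(i,\text{slot})$. As $g\to\infty$, the number of balanced inputs is $M^{(1-o(1))n'}$. At most $2^{n'}M^{n'/2}\le M^{3n'/4}$ inputs differ from a given one in at most half of the pairs. So any map with at most $M^{n'/5}$ values takes the same value on two inputs $\mathbf X,\mathbf X'$ that differ in more than half of the pairs. Fix two such inputs.

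**Step 2: locating the differences.** In rounds $j=1,\dots,q$ we select a set $I_j$ of $g$ unused carrier indices and a set $J_j$ of coordinates. The set $J_j$ contains at most one coordinate per layer, each in an unused bundle. We require
$$\sum_{l\in J_j}\big(x_i(l)-x_i'(l)\big)\ge\delta b/8\qquad\text{for all }i\in I_j.\tag{4}$$
These indices and bundles are then marked as used.

Before any round, at most $1/128$ of the indices and of the bundles are used. Call a pair $(i,\text{slot})$ *live* if three conditions hold: $i$ is unused, $x_i$ and $x_i'$ differ in the slot, and the nonzero coordinate of $x_i$ in the slot lies in an unused bundle. By balance, at least a quarter of all pairs are live.

By averaging, we can choose one slot per layer so that the mean number of live pairs per index, among these slots, is at least $b/4$. At least $n_0/8$ indices then have at least $b/8$ live pairs. Among them, at least $n_0/(8M^b)\ge g$ have the same nonzero coordinates of $x_i$ in all the chosen slots.

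Let $I_j$ consist of $g$ such indices. Let $J_j$ consist of their common coordinates that lie in unused bundles. A term of (4) equals $\delta$ if its pair is live and is zero otherwise. This proves (4).

**Step 3: applying Lemma 1.** Fix a sign $\varsigma\in\{\pm1\}$. For $j\le q$, put into $S_j^+$ the carriers $x_i$ with $i\in I_j$. For each $l\in J_j$, also put into $S_j^+$ the $g/b$ anchors whose coordinate $l$ has sign $\varsigma$. Put the negatives of all these samples into $S_j^-$.

Each set now has an even number of samples, at most $2g$. The remaining anchors and carriers form antipodal pairs in both inputs. Use whole pairs to fill all $4q$ sets up to size $G$.

Then $d_j=0$ for $j>q$. For $j\le q$ we have $G\mu_j=\varsigma a_j+p_j$ and $G\mu_j'=\varsigma a_j+p_j'$, where
$$a_j=\frac{g}{b\sqrt u}\sum_{l\in J_j}e_l,\qquad p_j=\sum_{i\in I_j}x_i,\qquad p_j'=\sum_{i\in I_j}x_i'.$$
Consequently
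$$G^2d_j=2\varsigma\langle a_j,p_j-p_j'\rangle+\|p_j\|^2-\|p_j'\|^2 .$$
By (4), $\langle a_j,p_j-p_j'\rangle\ge g^2\delta/(8\sqrt u)$. For one of the two signs we therefore have $|\sum_jd_j|\ge2^{-16}q/\sqrt{bTu}$. Lemma 1 applies whenever
$$bTu\le A:=(2^{23}\varepsilon)^{-2}.\tag{5}$$
Since $M^{n'/5}\ge\exp(n\,bT\log M/25)$, it remains to satisfy (5) with $bT\log M\ge cB$.

**Step 4: the parameters.** For powers of two $M\in[16,16q]$, take $b=b(M)=\lfloor\log(16q)/\log M\rfloor$ and put $f(M)=128q\,b(M)/M$. Then $bT=f(M)u$, and (5) reads $f(M)u^2\le A$. Note that $f(16)\ge ck\log k$ and $f(16q)=8$.

*Case $A\ge f(16)$.* Take $M=16$ and the largest admissible $u$. Then
$$bT\ge\tfrac12\sqrt{Af(16)}\ge c\sqrt{k\log k}/\varepsilon\ge cB.$$

*Case $8\le A<f(16)$.* Take $u=1$ and the smallest $M$ with $f(M)\le A$. Then $M\ge32$ and $b(M)\ge\frac25b(M/2)$, so $bT=f(M)>A/5$. Moreover,
$$M^2\ge M\log M\ge\frac{64q\log(16q)}{A}\ge2^{46}\varepsilon^2k\log k .$$
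Hence $M\ge1+\varepsilon\sqrt{k\log k}$, and $bT\log M\ge cB$.

*Case $A<8$.* Here $\varepsilon\ge c$, so $B\le C\log k$, and a simpler family suffices. Let $\mathcal A$ consist of $k$ distinct points and let $v=0$. An input that uses all $k$ points has a unique partition of cost zero. At least $k^{n-k}$ partitions arise in this way, and inputs with different partitions are incompatible. ∎

*Proof of the lower bound in Theorem 1.* On $\mathcal A^n$, a report is determined by $Q$ and the number of copies of each vector in each cluster. It therefore takes at most $N^n(n+1)^{N|\mathcal A|}$ values. Apply Theorem 3 and let $n\to\infty$. ∎

**Remark 2.** The bound extends to randomized methods that, for each first view, are correct with probability at least $1/2$ for all second views simultaneously. One fixes coins that work for half of the inputs, which does not affect the counting.

## 6 Base Partitions by Shaped Quantization

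**Theorem 4.** *Every kernel matrix $\mathbf K$ has a partition $Q$ with at most $e^{CB}$ clusters such that*
$$\big|\alpha_{\mathbf K^Q}(Y)+\alpha_{\mathbf K}(Q)-\alpha_{\mathbf K}(Y)\big|\le\varepsilon\,\alpha_{\mathbf K}(Y)\qquad\text{for all }Y\in\mathrm{Ind}.$$

The quantization errors in our construction need not be short. Instead, they are nearly orthogonal, on average, to any $k$ possible cluster means. We first design a noise law with this property and then realize it with few codewords.

### 6.1 The Noise Law

Fix vectors $u_1,\dots,u_n$ in the unit ball of $\mathbb R^d$ and weights $\pi_i\ge0$ with $\sum_i\pi_i\le1$. Define
$$\mathcal T_0=\Big\{\sum_i\pi_ih_iu_i:\ \sum_i\pi_i|h_i|\le1,\ \sum_i\pi_ih_i^2\le k\Big\},\qquad\mathcal T=\mathcal T_0\cup\{v:\|v\|\le\sqrt\varepsilon\}.$$
Both sets lie in the unit ball. The set $\mathcal T_0$ will contain the normalized cluster means.

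**Lemma 2.** *There is $\sigma=\sigma(k,\varepsilon)$ with $\sigma^{-2}\le CB$ for which the following holds. For any $\theta_1,\dots,\theta_k$ in the unit ball, there is a random vector $\xi\in\mathbb R^d$ such that:*

*(a) its density with respect to $\mathcal N(0,\sigma^2\mathbf I)$ is at most $e^{CB}$;*

*(b) almost surely, $|\langle\xi,\theta_a\rangle|\le\varepsilon$ for every $a$;*

*(c) $\mathbb E\max_{j\le k}\langle\xi,v_j\rangle^2\le C\varepsilon^2$ for all $v_1,\dots,v_k\in\mathcal T$.*

*Proof.* Put $L=\varepsilon\sqrt{k\log k}$. Work in an eigenbasis of $\Sigma=\sum_i\pi_iu_iu_i^T$, with eigenvalues in decreasing order. The $r$-th eigenvalue is at most $1/r$. For a parameter $t>0$, let
$$\Lambda=\mathrm{diag}\big(\sigma^2\min\{1,r/t\}\big)_{r\le d},\qquad\mathcal N_\Lambda=\mathcal N(0,\Lambda).$$
The density of $\mathcal N_\Lambda$ with respect to $\mathcal N(0,\sigma^2\mathbf I)$ is at most $\prod_{r<t}(t/r)^{1/2}\le e^{t/2}$. For every $y$,
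$$\|y\|^2\le\sigma^2\,y^T\Lambda^{-1}y,\qquad y^T\Sigma y\le(\sigma^2/t)\,y^T\Lambda^{-1}y.\tag{6}$$

Call $v$ *quiet* if $v^T\Lambda v\le C\varepsilon^2/\log k$. Suppose that $\xi$ has law $\mathcal N_\Lambda$ conditioned on a closed symmetric convex set. By Fact 1 and a union bound, the estimate in (c) then holds for any $k$ quiet vectors.

**Case $L\le2$.** Take $t=\sigma^{-2}=L/\varepsilon^2\le CB$. For $v\in\mathcal T_0$, Cauchy–Schwarz gives $\langle y,v\rangle^2\le k\,y^T\Sigma y$. Taking $y=\Lambda v$ and using (6), we get
$$v^T\Lambda v\le k\sigma^2/t=\varepsilon^2/\log k.$$
For $\|v\|\le\sqrt\varepsilon$ we have $v^T\Lambda v\le\varepsilon\sigma^2\le\varepsilon^2/\log k$. So all of $\mathcal T$ is quiet.

Let $\xi$ have law $\mathcal N_\Lambda$ conditioned on the slabs in (b). By Fact 1, their intersection has measure at least $(\sqrt L/4)^k\ge e^{-8k/L}$. Since $k/L\le L/\varepsilon^2\le CB$, all three claims follow.

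**Case $L>2$.** Take $t=\varepsilon^{-2}$ and $\sigma^2=\varepsilon^2/(16\log L)$. Then $\sigma\le\varepsilon$, and both $t$ and $\sigma^{-2}$ are at most $CB$.

We have $\varepsilon\log k\le C\log L$. Indeed, if $\varepsilon\ge k^{-1/4}$ then $L\ge k^{1/4}$, and otherwise $\varepsilon\log k\le2$. Hence vectors of norm at most $\sqrt\varepsilon$ are quiet. Vectors in $\mathcal T_0$ need not be, so we add random slabs.

Let $s=L^4\log k$. Draw a Poisson process of pairs $(i,\tau)\in\{1,\dots,n\}\times(0,\infty)$ with intensity $ks\,\pi_i\,d\tau$. Let $\mathcal S$ be the intersection of the slabs in (b) with the slabs
$$|\langle y,u_i\rangle|\le\varepsilon\sqrt{1+\tau},\qquad(i,\tau)\text{ in the process}.$$
Given the process, draw $\xi$ from $\mathcal N_\Lambda$ conditioned on $\mathcal S$. Then (b) holds.

The slab of $(i,\tau)$ has measure at least $1-L^{-8(1+\tau)}$. Fact 1 and the exponential formula for Poisson processes give
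$$\mathbb E\frac1{\mathcal N_\Lambda(\mathcal S)}\le(1-L^{-8})^{-k}\exp\Big(2ks\int_0^\infty L^{-8(1+\tau)}d\tau\Big)\le e^{C/\varepsilon^2}.$$
The left side bounds the density of $\xi$ with respect to $\mathcal N_\Lambda$. This proves (a).

For (c), let $\mathcal E=\{y:y^T\Lambda^{-1}y\le\log k\}$. We claim that each fixed $v=\sum_i\pi_ih_iu_i\in\mathcal T_0$ satisfies
$$\sup_{y\in\mathcal S\cap\mathcal E}\langle y,v\rangle\le7\varepsilon\tag{7}$$
with probability at least $1-1/k$.

By (6), every $y\in\mathcal E$ has $\|y/\varepsilon\|^2\le\log k$ and $y^T\Sigma y\le\varepsilon^2L^2/k$. Put
$$a_i=1+|h_i|/k,\qquad\varphi_i(x)=\min\{1,(|x|/a_i-1)_+\}.$$
The pairs with $\tau\le h_i^2/k^2$ form a Poisson process of indices with intensity $\nu_i=s\pi_ih_i^2/k$. Its total intensity $s'$ is at most $s$. If $y\in\mathcal S$, then $\varphi_i(\langle y,u_i\rangle/\varepsilon)=0$ at every point of this process.

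With probability at least $1-2k^{-2}$, all $y\in\mathcal S\cap\mathcal E$ therefore satisfy
$$\sum_i\nu_i\,\varphi_i(\langle y,u_i\rangle/\varepsilon)\le5\sqrt{s\log k}=5s/L^2.\tag{8}$$
To see this, note that (8) is immediate if $s'\le16\log k$. Otherwise the process has at least $s'/2$ points, except with probability $e^{-s'/8}\le k^{-2}$. Given their number, the points are i.i.d. with law $\nu/s'$. Fact 2, with $\rho=\sqrt{\log k}$ and $\delta=k^{-2}$, bounds the left side of (8) by $3s'\sqrt{2\log k/s'}$, as required.

Now split the sum defining $\langle y,v\rangle$ according to whether $|\langle y,u_i\rangle|\le2\varepsilon a_i$. Where this fails, $\varphi_i=1$. Cauchy–Schwarz and (8) give
$$\langle y,v\rangle\le2\varepsilon\sum_i\pi_i|h_i|a_i+\Big(\frac{5k}{L^2}\Big)^{1/2}\Big(\frac{\varepsilon^2L^2}{k}\Big)^{1/2}\le(4+\sqrt5)\varepsilon.$$
This proves (7).

The origin lies in $\mathcal S$ and in the interior of $\mathcal E$. So the support function of $\mathcal S\cap\mathcal E$ is the infimal convolution of the two support functions, and the infimum is attained. When (7) holds, we can thus write $v=v'+v''$ with
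$$\sup_{y\in\mathcal S}|\langle y,v'\rangle|\le7\varepsilon,\qquad v''^T\Lambda v''\le49\varepsilon^2/\log k.$$
In particular, $v''$ is quiet. When (7) fails, Fact 1 still bounds the conditional second moment of $\langle\xi,v\rangle$ by $\sigma^2\le\varepsilon^2$.

Given the process, the expectation in (c) is therefore at most $C\varepsilon^2$ plus $\varepsilon^2$ times the number of $v_j\in\mathcal T_0$ for which (7) fails. That number has mean at most one. ∎

### 6.2 Codeword Selection

Suppose now that each sample has a label $a(i)\in\{1,\dots,k\}$, and that vectors $\theta_{aa'}$ in the unit ball are given for $a,a'\le k$. For a family $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$ define the seminorm
$$\Phi(\boldsymbol\xi)=\sup_{v_1,\dots,v_k\in\mathcal T}\Big(\sum_i\pi_i\Big[\max_j\langle\xi_i,v_j\rangle^2+\max_{a'}\langle\xi_i,\theta_{a(i)a'}\rangle^2\Big]\Big)^{1/2}.\tag{9}$$

**Lemma 3.** *If $d\le2k^2/\varepsilon^2$, there are $z_1,\dots,z_n\in\mathbb R^d$, taking at most $e^{CB}$ distinct values, such that $\Phi\big((z_i-u_i)_i\big)\le C\varepsilon$.*

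*Proof.* For sample $i$, take $\xi$ from Lemma 2 with the vectors $\theta_{a(i)a'}$, $a'\le k$. Part (c) gives $\mathbb E\langle\xi,u_i\rangle^2\le C$ and $\mathbb E\|\xi\|^2\le Cd$. By Markov's inequality, the event
$$|\langle\xi,u_i\rangle|\le C,\qquad\|\xi\|^2\le Cd$$
has probability at least $1/2$ for a larger $C$. Let $\mathcal D_i$ be the law of $u_i+\xi$ conditioned on this event.

Conditioning at most doubles the bounds in (a) and (c). The shift by $u_i$ multiplies the relative density by
$$\exp\big((\|u_i\|^2+2\langle\xi,u_i\rangle)/(2\sigma^2)\big)\le e^{CB}.$$
So every $\mathcal D_i$ has density at most $J=e^{CB}$ with respect to $\mathcal N(0,\sigma^2\mathbf I)$.

Let $\omega=(\varepsilon/k)^{C_1}$, where $C_1$ is a large absolute constant. Set $z_i=u_i$ for the at most $1/\omega$ samples with $\pi_i>\omega$. Divide the other samples into at most $1+1/\omega$ batches, each of weight at most $2\omega$.

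For each batch, independently draw a list of $\lceil J/\varepsilon^2\rceil$ points from $\mathcal N(0,\sigma^2\mathbf I)$. Sample $i$ scans the list of its batch. It accepts a point with probability equal to the relative density of $\mathcal D_i$ at that point, divided by $J$. Let $z_i$ be the first accepted point, or $0$ if there is none. Failure has probability at most $e^{-1/\varepsilon^2}\le\varepsilon^2$, and given success $z_i$ has law $\mathcal D_i$. The number of distinct values is at most $e^{CB}$.

Fix $v_1,\dots,v_k\in\mathcal T$, and put $\xi_i=z_i-u_i$. The sum in (9) has mean at most $C\varepsilon^2$. The batches contribute independently, and each contributes at most $Cd$ times its weight. By Hoeffding's inequality, the sum exceeds its mean by $\varepsilon^2$ with probability at most $\exp(-c\varepsilon^4/(d^2\omega))$.

The set $\mathcal T$ contains an $(\varepsilon/\sqrt d)$-net of size at most $(3\sqrt d/\varepsilon)^d$. For large $C_1$, a union bound gives an outcome that works for all $k$-tuples from this net. Since $\|\xi_i\|^2\le Cd$, passing to arbitrary tuples changes the square root in (9) by at most $C\varepsilon$. ∎

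### 6.3 Error Analysis

**Algorithm 1: base partition of a view $\mathbf K=\mathbf X\mathbf X^T$.**

1. Take an optimal $Y^*\in\mathrm{Ind}$, with labels $a(i)$ and centroids $f_1,\dots,f_k$. Put $\mathbf F=\mathbf P_{Y^*}\mathbf X$ and $\mathbf W=\mathbf X-\mathbf F$. If $\mathbf W=0$, return $Y^*$. Otherwise rescale so that $\|\mathbf W\|_F=1$.
2. Let $d=\lceil k^2/\varepsilon^2\rceil$. Obtain $\mathbf W_1$ by projecting the rows of $\mathbf W$ onto its $d$ leading right singular directions, padding with zero coordinates if necessary. Identify this subspace with $\mathbb R^d$.
3. Round the norm of each nonzero row of $\mathbf W_1$ up to a power of two, $w_i$. Call level $\ell$ *light* if the number $n_\ell$ of rows with $w_i=2^\ell$ satisfies $n_\ell4^\ell\le\varepsilon^2/k^2$. Obtain $\mathbf W_2$ by zeroing the rows at light levels.
4. Write the rows of $\mathbf W_2$ as $w_iu_i$, with $w_i=0$ and $u_i=0$ for zero rows. Put $\pi_i=w_i^2/4$. Let $\theta_{aa'}$ be the projection onto $\mathbb R^d$ of the unit vector along $f_a-f_{a'}$, or $0$ if $f_a=f_{a'}$.
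5. Choose $z_i$ by Lemma 3. Return the partition $Q$ defined by the values of $(a(i),w_i,z_i)$.

*Proof of Theorem 4.* The case $\mathbf W=0$ is exact, so assume $\|\mathbf W\|_F=1$. Then $\sum_i\pi_i\le1$, and at most $4k^2/\varepsilon^2$ levels are not light. Hence $Q$ has at most $e^{CB}$ clusters.

**Step 1: the discarded part.** Let $[\mathbf A]$ be the maximum of $\|\mathbf P_V\mathbf A\|_F$ over partitions $V$ with at most $k^2$ clusters. This is a seminorm. Since $\|\mathbf W-\mathbf W_1\|_{\mathrm{op}}^2\le1/d$, we have $[\mathbf W-\mathbf W_1]\le\varepsilon$.

For any set $S$, the sum of the rows of $\mathbf W_1-\mathbf W_2$ over $S$ has norm at most
$$\sum_{\ell\in\mathbb Z}2^\ell\min\{|S|,\,4^{-\ell}\varepsilon^2/k^2\}\le4(\varepsilon/k)\sqrt{|S|}.$$
So $[\mathbf W_1-\mathbf W_2]\le4\varepsilon$, and hence $[\mathbf W-\mathbf W_2]\le5\varepsilon$.

We also have $[\mathbf P_Q\mathbf A]\le[\mathbf A]$ for every $\mathbf A$. Indeed, if $V$ has clusters $S_j$, then
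$$\|\mathbf P_V\mathbf P_Q\mathbf A\|_F^2=\sum_j\frac{\|\mathbf A^Tg_j\|^2}{\mathbf 1^Tg_j},\qquad g_j=\mathbf P_Q\mathbf 1_{S_j}.$$
With $0/0=0$, the right side is convex on the polytope $\{g_j\ge0,\ \sum_jg_j=\mathbf 1\}$. The vertices of this polytope are partitions.

**Step 2: the residual.** Let $\xi_i=z_i-u_i$, and let $\zeta_i$ be $\xi_i$ minus its average over the cluster of $Q$ that contains $i$. Both $\pi_i$ and $a(i)$ are constant on these clusters. Jensen's inequality therefore gives $\Phi(\boldsymbol\zeta)\le2\Phi(\boldsymbol\xi)\le C\varepsilon$.

The vectors $f_{a(i)}+w_iz_i$ are also constant on the clusters of $Q$. Hence
$$\mathbf E:=(\mathbf I-\mathbf P_Q)\mathbf X=\mathbf A-\mathbf R,$$
where $\mathbf R$ has rows $w_i\zeta_i$ and $\mathbf A=(\mathbf I-\mathbf P_Q)(\mathbf W-\mathbf W_2)$. By Step 1, $[\mathbf A]\le10\varepsilon$.

Fix $Y\in\mathrm{Ind}$ with clusters $S_1,\dots,S_k$. Write $\mathbf P=\mathbf P_Y$ and $\alpha=\alpha_{\mathbf K}(Y)$. Optimality of $Y^*$ gives $\alpha\ge1$, so $\|(\mathbf I-\mathbf P)\mathbf F\|_F\le2\sqrt\alpha$. Since $Q$ refines $Y^*$, we have $\langle\mathbf E,\mathbf F\rangle=0$. Expanding the squares gives
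$$\alpha_{\mathbf K^Q}(Y)+\alpha_{\mathbf K}(Q)-\alpha=2\big\langle\mathbf E,\ \mathbf P\mathbf W-(\mathbf I-\mathbf P)\mathbf F\big\rangle-\|\mathbf P\mathbf E\|_F^2.\tag{10}$$

**Step 3: the terms of (10).**

*(i) The quadratic term.* The rows of $\mathbf P\mathbf R$ point along at most $k$ unit vectors $y_j$, and $\sqrt\varepsilon\,y_j\in\mathcal T$. Applying Cauchy–Schwarz to $\|\mathbf P\mathbf R\|_F^2=\langle\mathbf R,\mathbf P\mathbf R\rangle$ gives
$$\|\mathbf P\mathbf R\|_F\le\Big(\sum_iw_i^2\max_j\langle\zeta_i,y_j\rangle^2\Big)^{1/2}\le\frac{2\Phi(\boldsymbol\zeta)}{\sqrt\varepsilon}\le C\sqrt\varepsilon.$$
Together with $\|\mathbf P\mathbf A\|_F\le10\varepsilon$, this yields $\|\mathbf P\mathbf E\|_F^2\le C\varepsilon$.

*(ii) The discarded part.* The matrix $\mathbf P\mathbf W-(\mathbf I-\mathbf P)\mathbf F$ has Frobenius norm at most $3\sqrt\alpha$. Its rows are constant on the common refinement of $Y$ and $Y^*$, which has at most $k^2$ clusters. Its inner product with $\mathbf A$ is therefore at most $30\varepsilon\sqrt\alpha$ in absolute value. In addition, (i) gives
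$$|\langle\mathbf R,\mathbf P(\mathbf W-\mathbf W_2)\rangle|\le5\varepsilon\|\mathbf P\mathbf R\|_F\le C\varepsilon.$$

*(iii) The residual means.* Put $\kappa_j=1/k+\sum_{i\in S_j}\pi_i$, so that $\sum_j\kappa_j\le2$. For a given $j$, set $h_i=2/\big(w_i\sqrt{|S_j|\kappa_j}\big)$ when $i\in S_j$ and $w_i>0$, and set $h_i=0$ otherwise. Then
$$\sum_i\pi_ih_i^2\le1/\kappa_j\le k,\qquad\sum_i\pi_i|h_i|\le1,$$
where the second bound is Cauchy–Schwarz. So $v_j=\sum_i\pi_ih_iu_i$ lies in $\mathcal T_0$. The mean of the rows of $\mathbf W_2$ over $S_j$ equals $2\sqrt{\kappa_j/|S_j|}\,v_j$. Hence
$$|\langle\mathbf R,\mathbf P\mathbf W_2\rangle|\le2\Big(\sum_j\kappa_j\Big)^{1/2}\Big(\sum_iw_i^2\max_j\langle\zeta_i,v_j\rangle^2\Big)^{1/2}\le C\varepsilon.$$

*(iv) The centroid differences.* For $i\in S_j$, row $i$ of $(\mathbf I-\mathbf P)\mathbf F$ is the average of $f_{a(i)}-f_{a(i')}$ over $i'\in S_j$. Moreover,
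$$\sum_j\frac1{|S_j|}\sum_{i,i'\in S_j}\|f_{a(i)}-f_{a(i')}\|^2=2\|(\mathbf I-\mathbf P)\mathbf F\|_F^2\le8\alpha.$$
Therefore
$$|\langle\mathbf R,(\mathbf I-\mathbf P)\mathbf F\rangle|\le\sqrt{8\alpha}\,\Big(\sum_iw_i^2\max_{a'}\langle\zeta_i,\theta_{a(i)a'}\rangle^2\Big)^{1/2}\le C\varepsilon\sqrt\alpha.$$

Since $\alpha\ge1$, the absolute value of (10) is at most $C\varepsilon\alpha$. Finally, run the construction with $\varepsilon/C$ in place of $\varepsilon$, and use $B(k,\varepsilon/C)\le C^2B(k,\varepsilon)$. ∎

*Proof of the upper bound in Theorem 1.* Apply Theorem 4 to each view with accuracy $\varepsilon/3$. Let the fusion rule minimize the multiple linear $k$-means objective
$$\sum_{p=1}^m\gamma_p^2\Big(\alpha_{\mathbf K_p^{Q_p}}(Y)+\alpha_{\mathbf K_p}(Q_p)\Big).\tag{11}$$
For every $Y$ and $\boldsymbol\gamma$, this is within a factor $1\pm\varepsilon/3$ of (2). Take equal weights and note that $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. ∎

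**Remark 3.** The comparison of (11) with (2) is uniform in $(Y,\boldsymbol\gamma)$. The same base partitions therefore serve for learned weights and for any subset of the views. A $\rho$-approximate minimizer of (11) is a $\rho(1+\varepsilon)$-approximate minimizer of (2).

**Remark 4.** Any sketch from which all $k$-means costs can be recovered within $1\pm\varepsilon/3$ must separate incompatible inputs. Theorems 3 and 4 thus also determine the size of such sketches. In the worst case over finite input alphabets, it is $\Theta(B)$ bits per sample as $n\to\infty$.

## 7 Conclusion

Late fusion can match kernel fusion within $1+\varepsilon$ using $\Theta\big(\varepsilon^{-2}\log(1+\varepsilon\sqrt{k\log k})\big)$ bits per sample and view, and no deterministic method can use fewer. Hard base partitions, fused by multiple linear $k$-means, attain this rate. In particular, for $C\le t\le\sqrt k$, the best ratio achievable with $k^t$ clusters per view is $1+\Theta(t^{-1/2})$.

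These are worst-case statements about information. We have not optimized the constants or the running time of Algorithm 1. It remains open how much can be saved by randomized methods that need only succeed for each fixed collection of views.
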